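# Pattern selection in networks of weakly pulse-coupled oscillators: basin volumes and spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical oscillators with a linear inhibitory phase response. They are coupled in both directions on a connected bipartite network with degrees between 2 and Δ, with pulses normalized by the degree. In the limit of weak coupling, taken before the limit of long times, we prove that the probabilities of the chessboard and of the most likely pattern both equal $\tau^{-1/2}$ up to a factor $C^{\beta}$. Here τ is the number of spanning trees, β is the number of independent cycles, and $C$ depends only on Δ. Hence every pattern is exponentially unlikely in β on planar networks of large enough girth, and on lattices of any dimension $d\ge2$ whose edges are long enough chains of oscillators. As all chains become long, the selected pattern approaches an explicit discrete Gaussian law in relative entropy per cycle, uniformly in the size of the network. The ordinary square lattice remains undecided.

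## I. Introduction

Oscillators that interact through brief pulses are a standard description of pacemaker cells and spiking neurons [1,2]. When the pulses are inhibitory and the connections are local, many phase-locked patterns are stable at once. To predict what will be observed one needs the volumes of their basins of attraction.

Guardiola and Díaz-Guilera [3] studied this question for a unidirectional ring, whose patterns had been classified in [4]. At weak coupling they identified the basin volumes with normalized counts of firing sequences, which are the Eulerian numbers. The chessboard, in which neighbors fire in antiphase, comes out as the most likely pattern. They left higher dimensions open, and suggested that the ring already contains the essential features, since simulations in two dimensions [5] nearly always ended in a chessboard.

Later analytical work on basin volumes has also concentrated on rings. Wiley, Strogatz and Girvan proposed a Gaussian law in the winding number for Kuramoto oscillators [6], which was supported in [7,8]. The closest result to ours is due to Groisman [9]. For a ring of $n$ phase oscillators with odd increasing coupling, he proved that the winding number $q$ is conserved and that its basin has volume asymptotic to $\sqrt{6/(\pi n)}\,e^{-6q^2/n}$ for $q=O(\sqrt n)$. On networks with many cycles, patterns are labeled by winding vectors [10], and their basins have been probed numerically [11]. We know of no counterpart of the ring formula for such networks.

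The obstacle is that windings are no longer conserved. Neighbors can overtake each other at a branch point, and one such slip can cause others far away and much later. Our aim is to control this process for all times and all network sizes. We treat bidirectional coupling on bipartite networks of bounded degree without leaves, in the weak-coupling limit.

We show that the number of slips is at most of the order of the number of cycles, however many oscillators there are. This determines the largest basin up to a bounded factor per cycle (Theorem 1). When the branch points are far apart, we also obtain the asymptotic law of the selected pattern (Theorem 2). Networks of long cables with sparse cross-links are used, for instance, to model atrial tissue [12].

Section II describes the model. Section III bounds the slips. Section IV contains the two selection theorems, and Section V discusses their scope.

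## II. The model

A *network* is a finite, connected, simple bipartite graph whose sites $x$ have degrees $2\le k_x\le\Delta$. The letter $C$ denotes constants that depend only on Δ. Each site carries a phase $\phi_x\in[0,1]$ that grows at unit speed. When it reaches 1 the site fires:

$$
\phi_y=1\ \Longrightarrow\ \phi_y\to0,\qquad \phi_x\to(1+\varepsilon/k_x)\,\phi_x\quad\text{for all }x\sim y, \tag{1}
$$

with $-1<\varepsilon<0$. Ties are resolved in a fixed order. This is the linear response of [3]. Division by $k_x$ gives all sites the same mean delay, and on a regular lattice it only rescales ε. The initial phases are independent and uniform.

Sites of degree at least three are *junctions*. In a ring we declare one site to be a junction. The junctions divide the network into $M$ *chains*, and chain $e$ has $r_e\ge1$ bonds. Replacing each chain by one edge gives the *skeleton*. If β is the number of bonds minus the number of sites plus one, then $\beta\le M\le3\beta$. The at most $2M$ bonds that touch a junction are *end bonds*.

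Orient each chain. For a bond $b=(x,y)$ put

$$
g_b=g_{xy}=\{\phi_y-\phi_x\}-\tfrac12,\qquad g_{yx}=-g_{xy},
$$

where braces denote the fractional part. The chessboard is $g=0$. The values $\pm\frac12$ both describe neighbors in phase, and we then say that the bond is *at the wall*.

Let $Z$ be the signed matrix whose β rows are the fundamental cycles of a spanning tree, and let $\bar Z$ be the corresponding matrix for the skeleton. All cycles are even, so the *winding vector* $q=Zg$ belongs to $\mathbb Z^\beta$. The number of spanning trees of the network is

$$
\tau=\det ZZ^{\top}=\sum_{\mathcal T}\ \prod_{e\notin\mathcal T}r_e , \tag{2}
$$

where $\mathcal T$ runs over the spanning trees of the skeleton. Let $P$ be the orthogonal projection onto the row space of $Z$. Vectors in this space are constant along chains. If $Zg=q$, then $Pg$ and its squared Euclidean norm are

$$
g^{(q)}=Z^{\top}(ZZ^{\top})^{-1}q,\qquad U(q)=|g^{(q)}|^2=q^{\top}(ZZ^{\top})^{-1}q .
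$$

We define the selection probability at weak coupling by

$$
p(q)=\lim_{s\to\infty}\ \lim_{\varepsilon\to0^-}\ \mathbb P\big(\text{the winding vector at time }s/|\varepsilon|\text{ is }q\big). \tag{3}
$$

Proposition 3 shows that these limits exist and relates them to the basins of (1).

With time measured in units of $1/|\varepsilon|$, averaging (1) in a rotating frame gives

$$
\dot\theta_x=\frac1{k_x}\sum_{y\sim x}g_{xy},\qquad\text{that is,}\qquad \dot g=-Ag,\quad A=\nabla K^{-1}\nabla^{\top}. \tag{4}
$$

Here $(\nabla f)_{xy}=f_y-f_x$ and $K=\operatorname{diag}(k_x)$. The matrix $A$ connects only adjacent bonds and has absolute row sums 2. It satisfies

$$
0\le A\le2,\qquad \ker A=\operatorname{ran}P,\qquad A_{bb}=\frac1{k_x}+\frac1{k_y}\ge\frac2\Delta .
$$

Suppose that $g_b$ reaches $s/2$, with $s=\pm1$. We call this a *simple slip* if no other bond is at the wall and the incoming speed $v=s\dot g_b$ is positive. Then $g$ jumps to $g-s\mathbf 1_b$, where $\mathbf 1_b$ is the unit vector at $b$, and the bond leaves the wall with speed $v+A_{bb}$. An orbit with simple slips $(t_i,b_i,s_i)$ is therefore

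$$
g(t)=e^{-tA}g(0)-\sum_{t_i\le t}s_i\,e^{-(t-t_i)A}\mathbf 1_{b_i}. \tag{5}
$$

We also use (5) on a *star*, which consists of one junction with $k$ infinite arms, $2\le k\le\Delta$.

## III. Pattern properties

A bond inside a chain obeys $\dot g_i=\frac12(g_{i-1}+g_{i+1})-g_i$. By the maximum principle it never reaches the wall. This is the mechanism behind the conservation law of [9].

End bonds behave differently. Take a junction of degree $k$ whose neighbors have degree two, and orient its arms outwards. If $g_i$ and $g_i'$ are the first two bonds of arm $i$, then

$$
\dot g_i=\tfrac12(g_i'-g_i)-F,\qquad F=\frac1k\sum_j g_j . \tag{6}
$$

For example, $k=3$, $g_1=\frac12$, $g_1'=0.4$ and $g_2=g_3=-0.45$ give $\dot g_1>0$. Slips thus occur with positive probability.

**Lemma 1.** *(a) On a network or a star, almost surely every arrival at the wall that follows finitely many simple slips is itself a simple slip. Almost surely none occurs at a prescribed time.*

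*(b) A junction whose neighbors have degree two undergoes at most $C(1+T)$ simple slips during $[0,T]$.*

*Proof.* (a) Fix the bonds and signs of the earlier slips. Their times, and the state $\theta(t)$ after the last one, depend smoothly on any finite set of initial phases. The derivative of $\theta(t)$ with respect to $\theta(0)$ is a product of operators $\exp(-t'K^{-1}\nabla^{\top}\nabla)$ and of rank-one perturbations of the identity. There is one perturbation for each slip, with determinant $(v+A_{bb})/v$. The derivative is therefore invertible on $\ell^2$.

A non-simple arrival imposes two affine conditions on finitely many coordinates of $\theta(t)$. Either two bonds are at the wall, or one bond $(x,y)$ is at the wall with zero speed. The conditions are independent. In the second case this is because the speed involves another neighbor of $x$, which is not adjacent to $y$.

Hence their Jacobian minor is nonzero for some pair of initial phases. With the other phases frozen, the solutions with nonzero minor form a curve in the space of these two phases and $t$. Its projection to the plane is null. Fubini's theorem and a countable union finish the argument. For a prescribed time, use one condition and one phase.

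(b) By (6), a slip at $+\frac12$ requires $F<0$ and leaves $F<-1/k$. The opposite sign is symmetric. Between slips $|\dot g_i|\le1$ and $|\dot F|\le1$. So in a time interval shorter than $1/k$ all slips have one sign, and each bond slips at most once. ∎

The next lemma shows that each slip has a definite cost. Counting irreversible events through a decreasing functional is familiar from zero-temperature Ising dynamics [13]. Here the energy $|g|^2$ does not change at a slip, and it is proportional to the number of oscillators. We therefore use a different functional, and apply it only to the part of the state that can disturb the junctions. Define the closed, symmetric, convex set

$$
\mathcal K=\Big\{f:\ \big|\big((2-A)e^{-tA}f\big)_b\big|\le\frac1{2\Delta}\ \text{ for all }t\ge0\text{ and all end bonds }b\Big\}.
$$

**Lemma 2.** *Consider an orbit with simple slips on a network, and let $D=\operatorname{dist}(g(T),\mathcal K)$. There are at most $2\Delta D^2$ slips after time $T$, and $|Pg(t)-Pg(T)|\le2D$ for all $t\ge T$.*

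*Proof.* Let $f$ be the point of $\mathcal K$ nearest to $g(T)$. Put

$$
u(t)=g(t)-e^{-(t-T)A}f,\qquad \Phi=u\cdot(2-A)u .
$$

Then $2|Pu|^2\le\Phi\le2|u|^2$. Between slips, $\dot\Phi=-2u\cdot A(2-A)u\le0$.

Just before a slip we have $s((2-A)g)_b=1+v\ge1$, and hence $s((2-A)u)_b\ge1-1/(2\Delta)$. The jump of Φ is

$$
-2s\big((2-A)u\big)_b+2-A_{bb}\ \le\ \frac1\Delta-A_{bb}\ \le\ -\frac1\Delta .
$$

Since $0\le\Phi\le2D^2$, the first claim follows. We also get $|Pu(t)|\le D$. The second claim follows because $Pe^{-tA}f=Pf$. ∎

By Lemmas 1 and 2, almost every orbit has a finite number $N$ of slips. It has a final winding vector $Q$, and $g(t)\to g^{(Q)}$. We call $q$ *marginal* if it is the winding vector of a configuration off the walls and $\max_b|g^{(q)}_b|=\frac12$.

**Proposition 3.** *The limits in (3) exist, and $p(q)=\mathbb P(Q=q)$. For almost every initial condition with $Q$ not marginal, and all small enough $|\varepsilon|$, the orbit of (1) converges to a cycle in which each oscillator fires once. This cycle depends only on $Q$ and ε. In particular, if no winding vector is marginal, the basin volumes of these cycles converge to $p$ as $\varepsilon\to0^-$.*

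*Proof.* Write $a=-\varepsilon$. Let $\theta_x$ be $\phi_x$, plus the number of firings of $x$, minus $(1-a/2)$ times the elapsed time. A pulse from $y$ changes $\theta_x$ by $(a/k_x)(g_{xy}-\frac12)$, and all firing intervals are $1+O(a)$.

In slow time the orbits therefore have Lipschitz subsequential limits. These satisfy (4), except that each term $g_{xy}$ at the wall is replaced by some number in $[-\frac12,\frac12]$. Near a simple slip, every such replacement gives a crossing speed of at least $v/2$. So every limit crosses immediately and coincides with (5). Lemma 1(a) and the finiteness of $N$ give the first claim.

Now let $Q$ be non-marginal. Near $g^{(Q)}$, neighbors fire alternately. If $x$ fires at time $t_x$ and then receives pulses at times $z_1\ge\dots\ge z_{k_x}$, its next firing is at

$$
t_x+1+\frac a{k_x}\sum_j\Big(1-\frac a{k_x}\Big)^{j-1}(z_j-t_x).
$$

Modulo common shifts, the return map of the vector of firing times is thus

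$$
\mathbf t\mapsto\mathbf t-aK^{-1}\nabla^{\top}\nabla(\mathbf t-\mathbf t^*)+a^2\mathcal E_a(\mathbf t).
$$

Here $\mathbf t^*$ corresponds to $g^{(Q)}$, and $\mathcal E_a$ is bounded and Lipschitz near $\mathbf t^*$, uniformly in $a$. In the quotient norm induced by $\sum_xk_xt_x^2$, the linear part contracts by $1-ca$, where $c>0$ depends on the network. For small $a$ the map is a contraction of a fixed small ball into itself. By the first part of the proof, the orbit enters this ball. ∎

It remains to show that random data are close to $\mathcal K$. We use two Gaussian inequalities.

- **Šidák [14].** For a centered Gaussian vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities.
- **Maurey [15].** For a standard Gaussian vector $G$ and a closed set $B$, we have $\mathbb E\exp(\operatorname{dist}(G,B)^2/4)\le1/\mathbb P(G\in B)$.

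Combining the first with chaining is a standard method for small-ball estimates [16].

**Lemma 4.** *There is a finite increasing function ψ, depending only on Δ, with $\psi(0^+)=0$ and the following property. Suppose $|e^{-TA}\mathbf 1_b|\le\delta$ for all end bonds. Then every centered Gaussian vector $G$ with covariance at most $4I$ satisfies*

$$
\mathbb P(e^{-TA}G\in\mathcal K)\ge e^{-\psi(\delta)M}. \tag{7}
$$

*Every vector ξ with independent centered coordinates in $[-1,1]$ satisfies*

$$
\mathbb E\exp\big(\operatorname{dist}(e^{-TA}\xi,\mathcal K)^2/16\big)\le e^{\psi(\delta)M}. \tag{8}
$$

*Proof.* Fix an end bond $b$ and put $v_t=e^{-(t+T)A}(2-A)\mathbf 1_b$, so that $0<|v_0|\le2\delta$. The spectral theorem gives

$$
|v_s-v_t|^2\le|v_s|^2-|v_t|^2\qquad(s<t).
$$

For $m\ge0$, divide $[0,\infty)$ into at most $4^m$ intervals according to the value of $\lceil4^m|v_t|^2/|v_0|^2\rceil$. These partitions are nested. If $t_m$ is the left end of the interval containing $t$, then

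$$
v_t=v_0+\sum_{m\ge1}(v_{t_m}-v_{t_{m-1}}).
$$

The term of order $m\ge0$ takes at most $4^m$ values $w$, each of norm at most $2^{2-m}\delta$.

If $|f\cdot w|\le2^{-m/2}/(8\Delta)$ for all these $w$, all $m$ and all end bonds, then $e^{-TA}f\in\mathcal K$. Šidák's inequality gives (7) with

$$
\psi(\delta)=-2\sum_{m\ge0}4^m\log\mathbb P\Big(|\gamma|\le\frac{2^{m/2}}{64\Delta\delta}\Big),
$$

where γ is a standard normal variable.

For (8), the function being averaged is convex. By Jensen's inequality its mean does not decrease when each coordinate of ξ is replaced by a random sign. The same holds when each sign is then replaced by an independent copy of $2\gamma$, since $\mathbb E|2\gamma|>1$. Now apply Maurey's inequality to $B=\{f:2e^{-TA}f\in\mathcal K\}$, using (7) and $\|e^{-TA}\|\le1$. ∎

## IV. Pattern selection

We begin with a result that holds whatever the lengths of the chains.

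**Theorem 1.** *There is a constant $C=C(\Delta)$ such that, on every network, the number of slips satisfies $\mathbb E\,e^{N/C}\le C^{\beta}$, and*

$$
C^{-\beta}\,\tau^{-1/2}\ \le\ p(0)\ \le\ \max_q p(q)\ \le\ C^{\beta}\,\tau^{-1/2}. \tag{9}
$$

*Proof.* Remove a middle bond from each chain. The remaining bonds form a forest with one junction in each component. Their initial values are therefore independent, uniform on $(-\frac12,\frac12)$, and independent of the junction phases. Write

$$
g(0)=\xi+\zeta,
$$

where ξ is supported on the forest and ζ on the removed bonds. Since $|\zeta|^2\le M/4$, Lemma 2 gives

$$
N\le\Delta M+4\Delta\operatorname{dist}(\xi,\mathcal K)^2. \tag{10}
$$

The bound on $N$ follows from (8) with $T=0$ and $\delta=1$.

*Upper bound.* Let $S_e$ be the sum of $g_b(0)$ over chain $e$, and let $\sigma_e$ be the signed number of slips in that chain. Then

$$
Q=\bar Z(S-\sigma),\qquad |\sigma|_1\le N .
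$$

Split the $r_e-1$ forest bonds of each chain into two groups of nearly equal size. This gives $\xi=\xi^1+\xi^2$. Put $D_i=\operatorname{dist}(2\xi^i,\mathcal K)$. By convexity, $\operatorname{dist}(\xi,\mathcal K)\le\max(D_1,D_2)$.

Condition on $\xi^i$ and on the junction phases. The $S_e$ are then independent. A prescribed value of $S_e$ confines the sum over the other group to an interval of length one, so it has probability at most $C/\sqrt{r_e}$.

For any spanning tree $\mathcal T$ of the skeleton, $\bar ZS$ and the $S_e$ with $e\in\mathcal T$ determine all the other $S_e$. By (2), some $\mathcal T$ has $\prod_{e\notin\mathcal T}r_e\ge2^{-M}\tau$. Hence every value of $\bar ZS$ has conditional probability at most $C^M\tau^{-1/2}$. Using (10) and (8),

$$
\begin{aligned}
p(q)&\le\sum_{n\in\mathbb Z^M}\sum_{i=1,2}\mathbb P\big(\bar ZS=q+\bar Zn,\ \ 4\Delta D_i^2\ge|n|_1-\Delta M\big)\\
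&\le C^M\tau^{-1/2}\sum_{n\in\mathbb Z^M}e^{-|n|_1/(64\Delta)} .
\end{aligned}
$$

The last sum is at most $C^M$, and $M\le3\beta$.

*Lower bound.* Let $H=\ker Z$, and let $\mathcal C$ be the cube $|g_b|<\frac12$. The initial values on a spanning tree are independent and uniform. In these coordinates the area element of $H$ is $(\det ZZ^{\top})^{1/2}=\tau^{1/2}$. By Lemma 2, an orbit that starts in $\mathcal K$ never slips. Therefore

$$
p(0)\ge\tau^{-1/2}\operatorname{vol}_H(\mathcal C\cap\mathcal K\cap H).
$$

We bound this section as Vaaler does [17]. Kanter's comparison theorem [18] implies that $\operatorname{vol}(\mathcal C\cap B)\ge\int_Be^{-\pi|x|^2}dx$ for every closed symmetric convex set $B$. Take for $B$ the product of $\mathcal K\cap H$ with a small ball in $H^\perp$. Dividing by the volume of the ball and letting it shrink gives

$$
\operatorname{vol}_H(\mathcal C\cap\mathcal K\cap H)\ge\int_{\mathcal K\cap H}e^{-\pi|x|^2}dx\ge e^{-\psi(1)M}.
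$$

The last step is (7), for a Gaussian vector supported on $H$. ∎

**Corollary.** *(a) If every chain has at least $r$ bonds, then $\max_qp(q)\le(C/\sqrt r)^{\beta}$.*

*(b) If the network is planar and every cycle has at least $R$ bonds, then $\max_qp(q)\le(C/R^{1/4})^{\beta}$.*

*Proof.* In case (a), Eq. (2) gives $\tau\ge r^\beta$.

In case (b), the dual multigraph has $\beta+1$ vertices and τ spanning trees. After its loops are deleted, all degrees are at least $R$. Order its vertices. In this order or its reverse, at least half of them have $R/2$ or more edges to earlier vertices. Choosing one such edge at each of these vertices produces at least $(R/2)^{\beta/2}$ distinct forests. Each lies in a spanning tree, and a spanning tree contains $2^\beta$ forests. Hence $\tau\ge(R/8)^{\beta/2}$. ∎

For example, take the periodic $d$-dimensional cubic lattice of even side $L\ge4$, with $d\ge2$, and replace each edge by a chain of $r$ bonds. Then $\beta=(d-1)L^d+1$. For any fixed $r$ above a threshold depending only on $d$, the probability of every pattern decays exponentially in $L^d$. This includes the chessboard.

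**Remark on the order of limits.** Marginal patterns are the only obstacle to exchanging the limits in (3), and generic coupling strengths remove them. Give chain $e$ a weight $w_e\in[1,2]$, and replace $1/k_x$ in (1) by $w_{xy}/\sum_zw_{xz}$. Then $A$ is self-adjoint for the scalar product $\sum_bw_bf_bg_b$, and $A_{bb}\ge1/\Delta$. With this scalar product, and with $1/(4\Delta)$ in the definition of $\mathcal K$, Section III and the proof of Theorem 1 change only in their constants.

The equilibrium $g^{(q)}$ now minimizes $\sum_bw_bg_b^2$ subject to $Zg=q$, so it is a rational function of $w$. On a chain with distinct ends it tends to 0 as $w_e\to\infty$, so it is not identically $\pm\frac12$. On a closed chain it is an average of numbers in $(-\frac12,\frac12)$. Thus for almost every $w$ no winding vector is marginal. For these weights, (9) and the Corollary hold for the $\varepsilon\to0^-$ limits of the basin volumes of the pulse system itself.

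We return to equal weights and look for the whole distribution. Let

$$
\nu(q)=\frac1\Xi\,e^{-6U(q)},\qquad q\in\mathbb Z^\beta,
$$

where Ξ normalizes the sum, and let $\mathcal H$ denote Shannon entropy.

**Theorem 2.** *For every $\eta>0$ there is an $r_0=r_0(\eta,\Delta)$ with the following property. On every network whose chains all have at least $r_0$ bonds,*

$$
\sum_qp(q)\log\frac{p(q)}{\nu(q)}\le\eta\beta,\qquad
\Big|\mathcal H(Q)-\frac12\log\tau-\frac\beta2\log\frac{\pi e}6\Big|\le\eta\beta . \tag{11}
$$

If β stays bounded while the chains grow, Pinsker's inequality and Eq. (13) below give

$$
\sum_q\Big|\,p(q)-\Big(\frac6\pi\Big)^{\beta/2}\frac{e^{-6U(q)}}{\sqrt\tau}\,\Big|\longrightarrow0 .
$$

For a ring, $\tau=n$ and $U=q^2/n$, in agreement with [9]. For two junctions joined by three chains, $\tau=r_1r_2+r_2r_3+r_3r_1$ and $U=[r_2q_1^2+r_1q_2^2+r_3(q_1-q_2)^2]/\tau$.

Since $r_0$ does not depend on the size of the network, (11) also applies to large lattices. The $L\times L$ torus has $\exp[(4\mathsf G/\pi+o(1))L^2]$ spanning trees, where $\mathsf G$ is Catalan's constant [19]. When its edges are replaced by chains of $r$ bonds, the entropy of the selected pattern per cell is therefore

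$$
\frac12\log\frac{\pi e\,r}6+\frac{2\mathsf G}\pi+o(1)
$$

as $r$ and the even side $L$ tend to infinity at arbitrary rates.

To prove Theorem 2 we show that nearly all slips can be predicted from the data near the junctions. Suppose all chains have at least $r>2\ell$ bonds. Attach to each junction $x$ a star of the same degree. Copy the initial values of the first ℓ bonds on each arm of $x$, and fill the rest of the star with fresh independent uniform values. Let $X$ be the collection of all these star data.

**Lemma 5.** *For every $\eta>0$ there are ℓ and $r_0$, depending only on η and Δ, such that for $r\ge r_0$ some $\mathbb Z^M$-valued function $\hat\sigma$ of $X$ satisfies*

$$
\mathbb E|\sigma-\hat\sigma|_1\le\eta M,\qquad \mathbb E\,|g^{(Q)}-Pg(0)|^2\le\eta M .
$$

*Proof. Comparison up to a fixed time.* Fix $T$. Call a junction *good* if its slips in $[0,T]$ have the same bonds and signs as those of its star, at times differing by at most 1. We claim that a junction fails to be good with probability at most $\alpha(\ell,T)$, where $\alpha\to0$ as $\ell\to\infty$, uniformly over networks.

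Expand the exponentials in (5) for an end bond at this junction. Terms of order less than ℓ involve only the copied bonds and the slips of this junction. The remaining terms are uniformly small, because $A$ has absolute row sums 2 and each bond slips at most $C(1+T)$ times. So on $[0,T]$ the end bonds of the junction and of the star obey equations (5) whose forcing terms and kernels differ, in $C^1$, by an amount that tends to zero with increasing ℓ.

By Lemma 1, the star almost surely has finitely many slips in $[0,T]$, all simple and none at time $T$. Induction over these slips shows that they persist under a small enough $C^1$ perturbation, and that no others appear. This proves the claim.

*Long times in the star.* Let $N_*$ be the total number of slips of a star. Apply Theorem 1 to two junctions joined by $k$ chains of equal length, and let this length tend to infinity. The comparison above and Fatou's lemma give $\mathbb EN_*^2<\infty$.

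Let $\delta(t)$ be the largest value of $|e^{-tA}\mathbf 1_b|$ over end bonds of stars with $2\le k\le\Delta$. A vector in the kernel of $A$ is constant on each arm, so this kernel is trivial in $\ell^2$. Hence $\delta(t)$ decreases to zero. By dominated convergence, the slip times of a star satisfy

$$
\chi(T):=\max_k\ \mathbb E\Big(\sum_{t_i\le T}\delta\big((T-t_i-1)_+\big)\Big)^2\longrightarrow0\qquad(T\to\infty).
$$

*Long times in the network.* Write $o(1)$ for errors that vanish as $r\to\infty$ with $T$ and ℓ fixed, uniformly over networks. By (5),

$$
g(T)=e^{-TA}\xi+e^{-TA}\zeta-\sum_xu^x ,
$$

where $u^x$ collects the slips at junction $x$.

Truncate the exponential series at order $r/5$. By Lemma 1(b), this changes the last two terms by $o(1)\sqrt M$ in norm. After truncation, different junctions contribute vectors with disjoint supports, and so do different middle bonds. The truncated kernels are those of a star, with $k=2$ for a middle bond. Consequently

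$$
|e^{-TA}\zeta|^2\le\big(\delta(T)^2+o(1)\big)M,\qquad
\mathbb E\Big|\sum_xu^x\Big|^2\le\big(\chi(T)+C(1+T)^2\alpha+o(1)\big)M .
$$

For large $r$, Eq. (8) and Jensen's inequality also give

$$
\mathbb E\operatorname{dist}(e^{-TA}\xi,\mathcal K)^2\le16\,\psi(2\delta(T))\,M .
$$

Put $D=\operatorname{dist}(g(T),\mathcal K)$. Choosing first $T$, then ℓ, and then $r_0$, we can make both $\mathbb ED^2/M$ and $(1+T)^2\alpha$ as small as we wish.

Let $\hat\sigma$ be the signed count, chain by chain, of the slips of the stars up to time $T$. Lemmas 1(b) and 2 give

$$
\mathbb E|\sigma-\hat\sigma|_1\le C(1+T)\alpha M+2\Delta\,\mathbb ED^2 .
$$

Finally, $P\mathbf 1_b$ is unchanged if $\mathbf 1_b$ is spread evenly over its chain. Hence $|Pg(T)-Pg(0)|^2\le C(1+T)^2M/r$. Lemma 2 gives $|g^{(Q)}-Pg(T)|\le2D$, which completes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 5 with a small parameter κ in place of η. Below, $\kappa'$ denotes quantities that can be made arbitrarily small by taking κ small and then $r$ large, uniformly over networks. We estimate the three terms in

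$$
\sum_qp(q)\log\frac{p(q)}{\nu(q)}=6\,\mathbb EU(Q)+\log\Xi-\mathcal H(Q). \tag{12}
$$

*Energy.* The $g_b(0)$ are pairwise independent with variance $1/12$, so $\mathbb E|Pg(0)|^2=\beta/12$. By Lemma 5,

$$
6\,\mathbb EU(Q)\le\beta/2+\kappa'\beta .
$$

*Normalization.* Poisson summation gives

$$
\Xi=\Big(\frac\pi6\Big)^{\beta/2}\tau^{1/2}\sum_{m\in\mathbb Z^\beta}e^{-\pi^2|Z^{\top}m|^2/6}. \tag{13}
$$

The vectors $Z^{\top}m$ are distinct, integer valued and constant along chains. The sum therefore lies between 1 and $\big(\sum_{j\in\mathbb Z}e^{-rj^2}\big)^M\le e^{\kappa'\beta}$.

*Entropy.* Put $\hat Q=\bar Z(S-\hat\sigma)$. It is determined by $Q$ and $\sigma-\hat\sigma$, so

$$
\mathcal H(Q)\ge\mathcal H(\hat Q\mid X)-\mathcal H(\sigma-\hat\sigma).
$$

Comparison with the distribution on $\mathbb Z^M$ proportional to $\kappa^{|n|_1}$ gives

$$
\mathcal H(\sigma-\hat\sigma)\le M\Big(\kappa\log\frac1\kappa+\log\frac{1+\kappa}{1-\kappa}\Big)\le\kappa'\beta .
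$$

Let $B_e$ be the sum of $g_b(0)$ over the $n_e=r_e-2\ell$ central bonds of chain $e$, and put $Y=\bar ZB$. Given $X$, the vector $\hat Q$ is a translate of $Y$.

We may take the β bonds missing from our spanning tree to be central, without changing $Z$. The tree bonds are independent and uniform. A value $y$ compatible with integer windings occurs exactly when the values it forces on the missing bonds lie in $(-\frac12,\frac12)$. Hence $\mathbb P(Y=y\mid X)$ equals the density at $y$ of $\bar Z\tilde B$, where the $\tilde B_e$ are independent sums of $n_e$ uniform variables on $(-\frac12,\frac12)$.

For large $n$, the density $f_n$ of such a sum satisfies

$$
f_n(s)\le(1+\kappa)\sqrt{\frac6{\pi n}}\ e^{-6(1-\kappa)s^2/n}\qquad\text{for all }s .
$$

For $|s|\le2\sqrt n/\kappa$ this is the local central limit theorem. For larger $|s|$, unimodality and the Chernoff bound give $\sqrt nf_n(s)\le e^{-6(|s|-\sqrt n)^2/n}$, which suffices.

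Put $\Sigma=\bar Z\operatorname{diag}(n_e)\bar Z^{\top}$. Multiplying the bounds on $f_{n_e}$ and taking the image under $\bar Z$, we obtain

$$
\mathbb P(Y=y\mid X)\le e^{\kappa'\beta}\Big(\frac6\pi\Big)^{\beta/2}(\det\Sigma)^{-1/2}\,e^{-6(1-\kappa)\,y^{\top}\Sigma^{-1}y}.
$$

Here $\det\Sigma\ge(1-2\ell/r)^\beta\tau$. Pairwise independence gives $\mathbb E\,Y^{\top}\Sigma^{-1}Y=\beta/12$. Taking the mean of the negative logarithm yields

$$
\mathcal H(Q)\ge\frac12\log\tau+\frac\beta2\log\frac{\pi e}6-\kappa'\beta .
$$

Inserting the three estimates in (12) proves the first part of (11). Since (12) is nonnegative, the energy and normalization estimates also give the matching upper bound on $\mathcal H(Q)$. ∎

## V. Conclusions

We have studied pattern selection beyond a single ring, for weak bidirectional inhibition with a linear response. On bipartite networks of bounded degree without leaves, the number of spanning trees fixes the largest selection probability up to a bounded factor per cycle. The chessboard is within such a factor of the most likely pattern, so in this limited sense the picture drawn from the ring in [3] survives.

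Being near the top does not make the chessboard typical. On large planar lattices with sufficiently long cycles, and on large cubic lattices in dimension $d\ge2$ with sufficiently long chains, it is exponentially rare. With long chains, random initial conditions select a disordered arrangement of windings with an explicit entropy per cell.

We have not settled the ordinary square lattice simulated in [5]. There every chain is a single bond and $\tau^{1/\beta}$ is bounded, so the constant in (9) is too large to decide the question. Theorem 2 describes typical patterns, and on large networks it does not sharpen (9) for an individual one. Fixed coupling strength, nonlinear responses and unidirectional networks would each need a replacement for Lemma 2, whose proof uses the linearity and symmetry of (4).

## References

[1] C. S. Peskin, *Mathematical Aspects of Heart Physiology* (Courant Institute, New York, 1975).

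[2] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[3] X. Guardiola and A. Díaz-Guilera, *Pattern selection in a lattice of pulse-coupled oscillators*, arXiv:cond-mat/9906436.

[4] A. Díaz-Guilera, C. J. Pérez and A. Arenas, *Mechanisms of synchronization and pattern formation in a lattice of pulse-coupled oscillators*, arXiv:cond-mat/9712200.

[5] A. Díaz-Guilera, A. Arenas, A. Corral and C. J. Pérez, *Stability of spatio-temporal structures in a lattice model of pulse-coupled oscillators*, arXiv:cond-mat/9605042.

[6] D. A. Wiley, S. H. Strogatz and M. Girvan, Chaos **16**, 015103 (2006).

[7] Y. Zhang and S. H. Strogatz, Phys. Rev. Lett. **127**, 194101 (2021).

[8] P. Groisman, C. De Vita, J. Fernández Bonder and Y. Zhang, *The size of the sync basin resolved*, arXiv:2506.03419.

[9] P. Groisman, *The tentacles landscape: geometric properties of high-dimensional basins of attraction*, arXiv:2604.20541.

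[10] S. Jafarpour, E. Y. Huang, K. D. Smith and F. Bullo, *Flow and elastic networks on the n-torus*, arXiv:1901.11189.

[11] R. Delabays, M. Tyloo and P. Jacquod, *The size of the sync basin revisited*, arXiv:1706.00344.

[12] K. Christensen, K. A. Manani and N. S. Peters, Phys. Rev. Lett. **114**, 028104 (2015).

[13] S. Nanda, C. M. Newman and D. L. Stein, in *On Dobrushin's Way* (American Mathematical Society, Providence, 2000), p. 183.

[14] Z. Šidák, J. Amer. Statist. Assoc. **62**, 626 (1967).

[15] B. Maurey, Geom. Funct. Anal. **1**, 188 (1991).

[16] M. Talagrand, Geom. Funct. Anal. **3**, 502 (1993).

[17] J. D. Vaaler, Pacific J. Math. **83**, 543 (1979).

[18] M. Kanter, Trans. Amer. Math. Soc. **229**, 65 (1977).

[19] R. Shrock and F. Y. Wu, J. Phys. A **33**, 3881 (2000).
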